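# The worst-case cost of a quadratically regularized barrier in interior-point methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Castro and Cuesta improved the preconditioner of an interior-point method for block-angular linear problems by placing a separable term $\frac12x^TQx$ inside the logarithmic barrier of the box $0\le x\le u$. With $n$ variables and $R=u^TQu$, their analysis gives $O(\sqrt{n+R}\,L)$ iterations for dividing the barrier parameter by $\exp(L)$, $L\ge1$. We determine how far this bound can be improved. First, $O(\sqrt n\,L+\sqrt{RL})$ iterations suffice. Second, $\Omega(\sqrt{RL})$ iterations are necessary in the worst case for every diagonal $Q\succeq0$ fixed before the constraints and costs, provided that $n\ge CL\ln R$ and $R\ge CnL$ for an absolute constant $C$. The lower bound holds for all methods whose straight steps stay in a neighbourhood of fixed width of the regularized central path. It is also attained by multicommodity problems with uniformly regularized flows. Finally, the regularized primal-dual Newton method can need exponentially many iterations on minimum cost flow problems of polynomial encoding length. This last result uses no neighbourhood. It assumes a central starting point, a fixed centering parameter, and equal primal and dual step lengths that do not increase the complementarity gap.

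**Keywords** interior-point methods · regularizations · iteration complexity · lower bounds · multicommodity network flows

**Mathematics Subject Classification** 90C05 · 90C35 · 90C51 · 90C60

## 1 Introduction

Interior-point methods for large block-angular problems, such as multicommodity flows, often treat the linking constraints by preconditioned conjugate gradients. Castro and Cuesta [3] found that a separable quadratic term can make the preconditioner much more effective. For the linear problem

$$\min\ c^Tx\quad\text{s. to}\quad Ax=b,\quad 0\le x\le u, \tag{1}$$

with $x\in\mathbb R^n$, they proposed to follow the minimizers $x(\mu)$ of $c^Tx+\mu F_Q(x)$ on $Ax=b$, where

$$F_Q(x)=\tfrac12x^TQx+F(x),\qquad F(x)=-\sum_{i=1}^n\ln x_i-\sum_{i=1}^n\ln(u_i-x_i), \tag{2}$$

and $Q=\operatorname{diag}(q_1,\dots,q_n)\succeq0$. They proved that $F_Q$ is a self-concordant barrier with parameter $\sum_i\max\{1,q_iu_i^2\}$ [3, Lemma 4]. Suppose that $\mu$ has to be reduced from $\mu_0$ to $\mu_f$, and write

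$$R=u^TQu,\qquad L=\ln(\mu_0/\mu_f).$$

For $L\ge1$ the general theory then gives $O(\sqrt{n+R}\,L)$ iterations.

This matches the usual bound $O(\sqrt n\,L)$ only if $R=O(n)$, and such regularizations are weak. Since $\nabla^2F(x)_{ii}\ge8/u_i^2$, a term with $q_iu_i^2\le1$ changes the Hessian by at most one eighth. In the experiments of [3], values far above $1/u_i^2$ hardly affected the number of iterations. One may therefore hope that $\sqrt R$ is an artifact of short steps, and that long steps reduce it to a power of $\ln R$. The augmented barriers of Nesterov and Vial [14] were mentioned in [3] in this connection.

The purpose of this work is to find the true worst-case dependence on $R$. Table 1 summarizes the answer. The usual bound is preserved as long as the average of $q_iu_i^2$ is $O(L)$. In the range of the last row it is lost beyond that point, however the weights $q_i$ are distributed.

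**Table 1** Worst-case number of iterations for a given $Q$, a neighbourhood of fixed width, and $L\ge1$

| Result | Bound | Conditions |
|---|---|---|
| Castro and Cuesta [3] | $O(\sqrt n\,L+\sqrt R\,L)$ | none |
| Theorem 1 | $O(\sqrt n\,L+\sqrt{RL})$ | none |
| Corollary 1 | $\Theta(\sqrt{RL})$ | $n\ge CL\ln R$, $R\ge CnL$ |

We also find the optimal dependence on the width of the neighbourhood, and show that polynomial arcs of degree $p$ save at most a factor $O(p)$. The hard instances are built from a network with $O(\ln R)$ arcs, so the loss can be exponential in the encoding length.

Several lower bounds are known for interior-point methods without regularization. Todd and Ye [15] proved an $\Omega(n^{1/3})$ bound for long-step methods. Deza, Nematollahi and Terlaky [4] came within logarithmic factors of the square-root bound by adding exponentially many redundant constraints to a Klee–Minty cube. Mut and Terlaky [11] used such cubes to obtain $n^{1/2-\epsilon}$ for a predictor-corrector method. Allamigeon, Benchimol, Gaubert and Joswig [1] gave central paths that need exponentially many segments. This was extended to all self-concordant barriers in [2] and to Markov decision processes in [9]. In those examples $L$ and the encoding length are themselves exponential, so they do not measure the effect of $Q$.

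Without a barrier, exact regularization paths can have exponentially many breakpoints [7, 10]. Square-root bounds for approximate paths appear in [8, 10]. Our network has the graph of the counting gadget of Disser and Skutella [5], a simplification of Zadeh's networks [16]. As in [1], we count the pieces of a curve that stays near the central path. The upper bound is the easier half of our result: it applies an argument of Nesterov and Nemirovski [13] and of Dvurechensky and Nesterov [6] to $F_Q$.

Our lower bounds differ from the above in three respects. (1) They match the upper bound up to an absolute constant, jointly in $R$, $L$ and the width of the neighbourhood. (2) They hold for each prescribed $Q$ in the stated range. (3) They tolerate the dual residuals that the regularized Newton method creates, and so they apply to that method without a neighbourhood condition.

Section 2 describes the method and its neighbourhoods. Sections 3 and 4 prove the upper and the lower bound. Section 5 treats multicommodity flows and the primal-dual method.

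## 2 Outline of the regularized method and its neighbourhoods

Let $P$ be the feasible set of (1). A point of $P$ is *interior* if $0<x<u$, and we assume that one exists. The $2n$ numbers $x_i$ and $u_i-x_i$ are the *slacks* of $x$. The point $x(\mu)$ and its multipliers are characterized by

$$Ax=b,\qquad A^Ty+z-w=c+\mu Qx,\qquad x_iz_i=(u_i-x_i)w_i=\mu\quad(i=1,\dots,n). \tag{3}$$

**Definition 1** Let $\Gamma\ge1$ and $\mu>0$. The set $\mathcal N_\Gamma(\mu)$ consists of the interior points $x$ for which there exist $y$, $z\ge0$, $w\ge0$ and $\bar x\in P$ with

$$A^Ty+z-w=c+\mu Q\bar x,\qquad x_iz_i\le\Gamma\mu,\quad (u_i-x_i)w_i\le\Gamma\mu\quad(i=1,\dots,n). \tag{4}$$

Let $\mathcal N_\Gamma=\bigcup_{\mu>0}\mathcal N_\Gamma(\mu)$. A *trajectory of degree $p$* is a continuous curve in $\mathcal N_\Gamma$ made of finitely many pieces, each parametrized by polynomials of degree at most $p$.

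The products in (4) have no lower bound, $\bar x$ need not equal $x$, and $\mu$ need not be monotone along a trajectory. Taking $\bar x=x$ covers the usual feasible primal-dual neighbourhoods.

Primal neighbourhoods are covered too. Suppose that $c^Tx/\mu+F_Q(x)$ exceeds its minimum by at most $\beta$, and let $r_j$ be the ratios of the slacks of $x$ to those of $x(\mu)$. By optimality of $x(\mu)$ and convexity of the quadratic term, $\sum_j(r_j-1-\ln r_j)\le\beta$. Hence $r_j\le2\beta+2$, and the multipliers of $x(\mu)$ show that $x\in\mathcal N_{2\beta+2}(\mu)$.

The primal-dual method applies Newton's method to (3). At iteration $t$ it has an interior point $x$ and multipliers $y$, $z>0$, $w>0$. It chooses $\mu_{t+1}>0$ and solves

$$\begin{aligned}
A\Delta x&=0,\\
A^T(y+\Delta y)+(z+\Delta z)-(w+\Delta w)&=c+\mu_{t+1}Q(x+\Delta x),\\
z_i\Delta x_i+x_i\Delta z_i&=\mu_{t+1}-x_iz_i,\\
-w_i\Delta x_i+(u_i-x_i)\Delta w_i&=\mu_{t+1}-(u_i-x_i)w_i.
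\end{aligned} \tag{5}$$

All the variables then move with a step length $\alpha_t\in(0,1]$ that keeps the slacks, $z$ and $w$ positive. We denote the primal iterates by $x^t$, and the complementarity gap $x^Tz+(u-x)^Tw$ at iteration $t$ by $G_t$.

Because $\mu Qx$ is bilinear, a partial step does not preserve the dual equation of (3). The next result shows that $\bar x$ absorbs the residual.

**Proposition 1** *Let $\Gamma\ge2n$. Assume that the starting point satisfies the first two equations of (3) with $\mu=\mu_0$, and that at every iteration*

$$\mu_{t+1}\le\mu_t,\qquad\max\{G_t,G_{t+1}\}\le\Gamma\mu_{t+1}.$$

*Then $x^0\in\mathcal N_\Gamma(\mu_0)$, and every segment $[x^t,x^{t+1}]$ lies in $\mathcal N_\Gamma$.*

*Proof* The first claim follows from $G_0\le\Gamma\mu_0$. Let $r=A^Ty+z-w-c$. We show by induction that

$$r^t=Q(\mu_tx^t+\theta_t\hat x^t)\quad\text{for some }\theta_t\ge0,\ \hat x^t\in P.$$

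This holds with $\theta_0=0$. For $\alpha\in[0,\alpha_t]$ put $x^\alpha=x^t+\alpha\Delta x$. By (5), the corresponding value of $r$ is

$$(1-\alpha)r^t+\alpha\mu_{t+1}Q(x^t+\Delta x)=Q\Big[\mu_{t+1}x^\alpha+(1-\alpha)\big((\mu_t-\mu_{t+1})x^t+\theta_t\hat x^t\big)\Big].$$

All the coefficients are nonnegative and $P$ is convex. This completes the induction. It also shows that $r=\bar\mu Q\bar x$ at each point of the step, with $\bar x\in P$ and $\bar\mu\ge\mu_{t+1}$.

The gap along the step equals

$$(1-\alpha)G_t+2n\alpha\mu_{t+1}+\alpha^2\Delta x^T(\Delta z-\Delta w).$$

If the coefficient of $\alpha^2$ is nonpositive, the gap is at most $\max\{G_t,2n\mu_{t+1}\}$. Otherwise it is convex in $\alpha$, and at most $\max\{G_t,G_{t+1}\}$. In both cases each product is at most $\Gamma\mu_{t+1}\le\Gamma\bar\mu$, so $x^\alpha\in\mathcal N_\Gamma(\bar\mu)$. $\square$

## 3 The iteration bound can be improved ...

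Write $\eta=1/\mu$ and $\xi(\eta)=x(1/\eta)$. For an interior point $x$ define

$$\|h\|_x^2=h^T\nabla^2F_Q(x)h,\qquad\|g\|_x^*=\max\{g^Th:\ Ah=0,\ \|h\|_x\le1\}.$$

The path satisfies $(\eta c+\nabla F_Q(\xi))^Th=0$ for all $h\in\ker A$. Differentiation gives $h^T\nabla^2F_Q(\xi)\xi'=-c^Th$, and therefore

$$\frac{d}{d\eta}F_Q(\xi(\eta))=-\eta\,c^T\xi'(\eta)=\eta\big(\|c\|^*_{\xi(\eta)}\big)^2. \tag{6}$$

The improvement comes from the fact that the contribution of $R$ to the total increase of $F_Q$ does not grow with $L$.

**Lemma 1** *If $\mu_0>\mu_f>0$, then $F_Q(x(\mu_f))-F_Q(x(\mu_0))\le E$, where $E=R+2n(L+1)$.*

*Proof* Let $x=x(\mu_0)$, $x'=x(\mu_f)$ and $h=x'-x$. Let $r_j$ be the ratios of the slacks of $x$ to those of $x'$. Since $x_i(u_i-x_i)\le u_i^2/4$, and likewise for $x'$, we have $x^TQh\le R/4$ and $x'^TQh\ge-R/4$. Thus

$$\nabla F_Q(x)^Th\le\frac R4+\sum_j\Big(1-\frac1{r_j}\Big)\le\frac R4+2n,\qquad\nabla F_Q(x')^Th\ge-\frac R4+\sum_j(r_j-1).$$

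By optimality, $\nabla F_Q(x')^Th=\exp(L)\,\nabla F_Q(x)^Th$. Hence $\sum_jr_j\le2\exp(L)(2n+R/4)$. Concavity of the logarithm gives

$$F(x')-F(x)=\sum_j\ln r_j\le2n\Big(L+\ln2+\ln\Big(1+\frac R{8n}\Big)\Big)\le2n(L+1)+\frac R4.$$

The quadratic term increases by at most $R/2$. $\square$

Let $\lambda(x,\eta)=\|\eta c+\nabla F_Q(x)\|_x^*$ be the Newton decrement. The function $F_Q$ is standard self-concordant [3, Lemma 2], so the following facts hold [12, Theorems 4.1.6, 4.1.13 and 4.1.14]:

- If $\lambda(x,\eta)\le1/4$, then $\|\xi(\eta)-x\|_x\le1/3$. Moreover, a full Newton step for $\eta c^Tx+F_Q(x)$ on $Ax=b$ gives an interior point with decrement at most $1/9$.
- If $\|x'-x\|_x\le1/3$, then $\|h\|_{x'}\le\frac32\|h\|_x$ for all $h$.

We consider the standard primal scheme of [12, Section 4.2]. It starts with $\eta_0=1/\mu_0$ and $\lambda(x^0,\eta_0)\le1/9$, sets

$$\eta_{t+1}=\min\Big\{\frac1{\mu_f},\ \eta_t+\frac1{8\|c\|^*_{x^t}}\Big\}, \tag{7}$$

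and takes a full Newton step for $\eta_{t+1}$.

**Theorem 1** *Let $\mu_0>\mu_f>0$ and $E=R+2n(L+1)$.*

*(a) Scheme (7) reaches $\eta=1/\mu_f$, with decrement at most $1/9$, in at most $1+12\sqrt{LE}$ iterations. Its steps lie in $\mathcal N_{3/2}$.*

*(b) For every $\Gamma\ge2$, some trajectory of degree one from $x(\mu_0)$ to $x(\mu_f)$ has at most $2\lceil\max\{L,\sqrt{LE/\Gamma}\}\rceil$ pieces. Each of its points satisfies (4) with $\bar x=x$ and all products in $[\mu,\Gamma\mu]$.*

*Proof* (a) Suppose that $\lambda(x^t,\eta_t)\le1/9$. For $\eta\in[\eta_t,\eta_{t+1}]$ we have $\lambda(x^t,\eta)\le\frac19+\frac18<\frac14$. So the Newton step restores the bound $1/9$, and $\|c\|^*_{\xi(\eta)}\ge\frac23\|c\|^*_{x^t}$. Every iteration except the last therefore contributes at least $1/12$ to the integral of $\|c\|^*_{\xi(\eta)}$ over $[1/\mu_0,1/\mu_f]$. By the Cauchy–Schwarz inequality, (6) and Lemma 1,

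$$\int\|c\|^*_{\xi(\eta)}\,d\eta\le\Big(\int\frac{d\eta}\eta\Big)^{1/2}\Big(\int\eta\big(\|c\|^*_{\xi(\eta)}\big)^2d\eta\Big)^{1/2}\le\sqrt{LE}.$$

Both $x=x^t$ and $x=x^{t+1}$ satisfy $\|\xi(\eta_{t+1})-x\|_x\le1/3$. Their slacks are thus at most $3/2$ times those of $\xi(\eta_{t+1})$. The multipliers of that point show that $[x^t,x^{t+1}]\subset\mathcal N_{3/2}(1/\eta_{t+1})$.

(b) Let $S=\lceil\max\{L,\sqrt{LE/\Gamma}\}\rceil$. By (6) and Lemma 1, we can split $[1/\mu_0,1/\mu_f]$ into at most $2S$ intervals such that, on each one, $\ln\eta$ increases by at most $L/S\le1$ and $F_Q(\xi(\eta))$ increases by at most $E/S$.

Let $[\eta,\eta']$ be one of them, with central points $x,x'$ and slacks $s_j,s'_j$. Interpolate $(\eta,x,\eta y,\eta z,\eta w)$ linearly between the two ends, with parameter $\theta\in[0,1]$. After multiplication by $\eta$, the dual equation of (3) is linear in these variables, so it is preserved. The products, divided by the current $\mu$, are

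$$\big((1-\theta)s_j+\theta s_j'\big)\Big(\frac{1-\theta}{s_j}+\frac\theta{s'_j}\Big)=1+\theta(1-\theta)\frac{(s'_j-s_j)^2}{s_js'_j}.$$

Optimality of $x$ gives $\eta c^T(x-x')\le F_Q(x')-F_Q(x)$. Hence

$$\sum_j\frac{(s'_j-s_j)^2}{s_js'_j}\le\big(\nabla F_Q(x')-\nabla F_Q(x)\big)^T(x'-x)=(\eta'-\eta)c^T(x-x')\le\Big(\frac{\eta'}\eta-1\Big)\frac ES\le\frac{2LE}{S^2}\le2\Gamma.$$

The scaled products thus lie in $[1,1+\Gamma/2]\subset[1,\Gamma]$. $\square$

For $L\ge1$, part (a) is the bound $O(\sqrt n\,L+\sqrt{RL})$ of Table 1.

## 4 ... but no further

We construct a network in which the quadratic term holds back the total flow until $\mu$ reaches a critical value. While $\mu$ is then halved, the total flow grows by at least $2^{d-1}$ units. Throughout this growth the costs force one arc to record the parity of the total flow.

### 4.1 The network

Let $d\ge4$, $N=2^d$ and $H=2000N$. The network has nodes $0,\dots,d$ and $0',\dots,d'$, together with the inner nodes of a return path. Its $5d+1$ arcs are listed in Table 2.

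**Table 2** Arcs of the network, for $i=1,\dots,d$

| Level | Arcs | Flows | Lower bound | Upper bound |
|---|---|---|---|---|
| $0$ | $0\to0'$ | $f_0$ | $-1$ | $1$ |
| $i$ | $i\to i-1$, $\ (i-1)'\to i'$ | $a_i$, $a_i'$ | $-3\cdot2^{i-1}$ | $2^{i-1}$ |
| $i$ | $i\to(i-1)'$, $\ i-1\to i'$ | $v_i$, $v_i'$ | $0$ | $2^{i+1}$ |
| return | path of $d$ arcs from $d'$ to $d$ | $f_d$ | $-2H$ | $2H$ |

These flows form a circulation if and only if

$$f_i=a_i+v_i=a_i'+v_i',\qquad f_{i-1}=a_i-v_i'=a_i'-v_i\qquad(i=1,\dots,d), \tag{8}$$

where the equations also define $f_1,\dots,f_{d-1}$. A circulation $\phi$ is *feasible* if it satisfies the bounds $\underline\phi\le\phi\le\overline\phi$ of Table 2. The zero circulation is feasible. So is the circulation $\phi^*$ with $a_d=a_d'=v_d=v_d'=N/2$, $f_d=N$ and no other flow. A strictly feasible circulation is obtained from $f_0=0$ and small positive $v_i=v_i'$.

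Let $T_i(s)=\min\{s,2^i-s\}$. By (8), $f_i-f_{i-1}=v_i+v_i'$ and $f_i+f_{i-1}=a_i+a_i'$. Every feasible circulation therefore satisfies

$$-1\le f_0\le\dots\le f_d\le N+1,\qquad f_{i-1}\le T_i(f_i)\le2^{i-1}. \tag{9}$$

It follows from (8) that $a_i,a_i'\ge-1$ and $v_i,v_i'\le2^{i-1}+1$. Consequently,

$$a_i,a_i'\text{ are at least }2^i\text{ above their lower bound, and }v_i,v_i'\text{ are at least }2^i\text{ below their upper bound.} \tag{10}$$

The *gain* of a circulation is the linear function $\gamma=\sum_{i=0}^d\omega_if_i$, where

$$\omega_d=\tfrac32dH,\qquad\omega_{i-1}=m_i+\sum_{j=0}^{i-2}\omega_j,\qquad m_i=2^{i+3}+23\,d\,i(i+1)\qquad(i=1,\dots,d).$$

Since $\sum_{i\ge1}i(i+1)2^{-i}=8$, we have $\sum_{j<d}\omega_j=\sum_{i=1}^d2^{d-i}m_i\le192\,dN$. If $h$ is the difference of two feasible circulations, then $|f_j(h)|\le N$ for $j<d$ by (9). Hence

$$|\gamma(h)-\omega_df_d(h)|\le192\,dN^2. \tag{11}$$

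For a strictly feasible $\phi$ and any circulation $h$, put

$$|h|_\phi=\sum_{h_e>0}\frac{h_e}{\overline\phi_e-\phi_e}+\sum_{h_e<0}\frac{-h_e}{\phi_e-\underline\phi_e}.$$

The next definition retains all that we need from (4). The vector $g$ plays the role of the gradient of the quadratic term.

**Definition 2** Let $\delta>0$. A strictly feasible circulation $\phi$ is *$\delta$-balanced* if there is a vector $g$ such that

$$\gamma(h)\le\delta\big(g^Th+d\,|h|_\phi\big)\quad\text{for every circulation }h, \tag{12}$$

where $|g_e|\le2^{i+1}$ on the arcs of level $i=0,\dots,d$, and the sum $\bar g$ of $g_e$ over the return path lies in $[1.9\,dH,\ 2.1\,dH]$.

**Lemma 2** *Let $\phi$ be $\delta$-balanced. If $\delta\ge1$, then $f_d\le N/4$. If $\delta\le1/2$, then $f_d\ge3N/4$.*

*Proof* Let $h=\phi'-\phi$ with $\phi'$ feasible. Each term of $|h|_\phi$ is at most one, so $d|h|_\phi\le d(5d+1)\le N^2$. On level $i$ we have $|h_e|\le2^{i+1}$. The arcs outside the return path thus contribute at most $4+\sum_{i=1}^d4\cdot4^{i+1}\le22N^2$ to $g^Th$. By (11) and (12),

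$$(\omega_d-\delta\bar g)f_d(h)\le192\,dN^2+23\,\delta N^2\le200\,dN^2\max\{1,\delta\}.$$

If $\delta\ge1$, then $\delta\bar g-\omega_d\ge0.4\,\delta dH=800\,\delta dN$, and $\phi'=0$ gives $f_d\le N/4$. If $\delta\le1/2$, then $\omega_d-\delta\bar g\ge800\,dN$, and $\phi'=\phi^*$ gives $N-f_d\le N/4$. $\square$

**Lemma 3** *Let $\phi$ be $\delta$-balanced with $\delta\le1$, and let $f_d$ be an integer in $[0,N]$. Then $f_0<1/4$ if $f_d$ is even, and $f_0>3/4$ if $f_d$ is odd.*

*Proof* Let $D_i=T_i(f_i)-f_{i-1}\ge0$. The maps $T_i$ are 1-Lipschitz, so

$$|f_0-T_1\circ\dots\circ T_j(f_j)|\le D_1+\dots+D_j. \tag{13}$$

Moreover, $T_i$ maps $[0,2^i]$ to $[0,2^{i-1}]$ and preserves the parity of integers. It is therefore enough to prove $D_i\le1/(4i(i+1))$ for all $i$, since these bounds add up to less than $1/4$.

Suppose that $i$ is the smallest index for which this fails. By (8),

$$D_i=\min\{v_i+v_i',\ (2^{i-1}-a_i)+(2^{i-1}-a_i')\}.$$

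The differences $(2^{i-1}-a_i)-v_i$ and $(2^{i-1}-a_i')-v_i'$ both equal $2^{i-1}-f_i$. Hence

$$D_i=\min\{v_i,\ 2^{i-1}-a_i\}+\min\{v_i',\ 2^{i-1}-a_i'\}.$$

Equations (8) are symmetric in the primed and unprimed flows, so we may assume that the first minimum is at least $D_i/2$.

We build a circulation $h$ with entries in $\{0,\pm1\}$. It is $+1$ on $a_i$ and $-1$ on $v_i$, which gives $f_i(h)=0$ and $f_{i-1}(h)=1$. These two arcs contribute at most $4/D_i$ to $|h|_\phi$. The remaining nonzero entries lie below level $i$, and there are three cases.

1. *$i=1$.* Put $+1$ on $f_0$. Then $\gamma(h)=\omega_0=m_1$. Since $1-f_0\ge D_1$, we have $|h|_\phi\le5/D_1$.

2. *$i\ge2$ and $f_{i-1}<0$.* Put $+1$ on $a_j,a_j'$ for $1\le j<i$, and on $f_0$. Then $f_j(h)=1$ for all $j<i$, so $\gamma(h)\ge m_i$. All these arcs carry negative flow in $\phi$, because $a_j,a_j'\le f_j\le f_{i-1}$. Thus $|h|_\phi\le4/D_i+\sum_{j\ge1}2/2^{j-1}+1=4/D_i+5$.

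3. *$i\ge2$ and $f_{i-1}\ge0$.* Put $+1$ on $v_{i-1},v_{i-1}'$. Put $-1$ on $a_j,a_j'$ for $1\le j\le i-2$, and on $f_0$. Then $f_j(h)=-1$ for $j\le i-2$, so $\gamma(h)=m_i$. Since $f_{i-1}\in[0,2^{i-1}]$, inequality (13) and the minimality of $i$ give $f_0\ge-1/4$. With (10), this yields $|h|_\phi\le4/D_i+2+4/3$.

In each case $h$ satisfies (8), $\gamma(h)\ge m_i$, and

$$|h|_\phi\le5/D_i+5<23\,i(i+1).$$

Also, $h$ uses the arc of level $0$ and two arcs of each level $1,\dots,i$. Therefore $g^Th\le2+\sum_{j=1}^i2^{j+2}<2^{i+3}$. Now (12) gives $m_i<\delta m_i$, a contradiction. $\square$

We next take $k$ copies of the network, one for each halving of $\mu$.

**Lemma 4** *Let $1\le p\le N/8$. Consider a continuous curve of $k$-tuples of circulations $(\phi^1,\dots,\phi^k)$, piecewise polynomial of degree at most $p$. Assume that at each of its points there is $\delta>0$ such that $\phi^j$ is $2^{j-1}\delta$-balanced for all $j$. If every $f_d^j$ is at most $N/4$ at the start and at least $3N/4$ at the end, then the curve has at least $kN/(4p)$ pieces.*

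*Proof* Fix one such $\delta$ at each point. By continuity, for each $j$ there is an open parameter interval $I_j$ on which $N/4<f_d^j<3N/4$, with values $N/4$ and $3N/4$ at its left and right ends. By Lemma 2, $1/2<2^{j-1}\delta<1$ on $I_j$. These intervals are therefore disjoint.

Consider the first times in $I_j$ at which $f_d^j$ equals $N/4+1,\dots,3N/4-1$. They occur in this order, and by Lemma 3 the function $f_0^j-1/2$ has alternating signs at them. Between two consecutive times take its first zero. The function is nonzero just before that zero, so the zero is a root of a nonzero polynomial on the piece that arrives there.

We obtain $N/2-2$ distinct zeros, at most $p$ for each piece. Thus $I_j$ contains at least $(N/2-2)/p-1\ge N/(4p)$ breakpoints. Summing over $j$ proves the claim. $\square$

### 4.2 The case of an arbitrary diagonal regularization

In the next result $u$ and $Q$ are prescribed, and only then are the constraints and costs chosen. The weights may be equal, concentrated on one variable, or distributed in any other way.

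**Theorem 2** *Let $u\in\mathbb R^n$ be positive, $Q\succeq0$ diagonal, and $\Gamma\ge1$. Let $k\ge1$ and $d\ge4$ be integers with*

$$n\ge4k(5d+1),\qquad R\ge500\,n\Gamma,\qquad R\ge2\cdot10^6\,\Gamma k\,4^d. \tag{14}$$

*Then there are $A,b,c$ such that (1) has an interior point and the following holds for all $\mu_0\ge1$ and $\mu_f\le2^{-k}$. Every trajectory of degree $p$, $1\le p\le2^{d-3}$, from $\mathcal N_\Gamma(\mu_0)$ to $\mathcal N_\Gamma(\mu_f)$ has at least $k\,2^{d-2}/p$ pieces.*

*Proof* Take the $2k(5d+1)\le n/2$ indices with the smallest values of $q_iu_i^2$. Assign two of them, $i^+$ and $i^-$, to each arc $e$ of each copy $j=1,\dots,k$ of the network. The set $J$ of the other indices satisfies $R':=\sum_{i\in J}q_iu_i^2\ge R/2$. Put

$$\theta=\frac{R'}{400\,kN\,dH}.$$

By (14), $\theta d\ge\Gamma$.

Let $Ax=b$ describe the image of all $k$-tuples of circulations under the injective affine map

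$$x_{i^+}=\varepsilon(\phi^j_e-\underline\phi_e),\qquad x_{i^-}=\varepsilon(\overline\phi_e-\phi^j_e),\qquad x_i=u_i\Big(\frac12+\frac1{100kN}\sum_{j=1}^kf_d^j\Big)\quad(i\in J).$$

Here $\varepsilon>0$ is chosen so that $8H\varepsilon\le u_i$ and $\varepsilon(q_iu_i+2\Gamma/u_i)\le\theta$ for all $i$. For feasible circulations we have $x_{i^\pm}\le u_{i^\pm}/2$ and, by (9), $|x_i/u_i-1/2|\le0.011$ on $J$. Thus $P$ corresponds exactly to the tuples of feasible circulations, and its interior points to the strictly feasible ones. Choose $c$ so that, up to an additive constant,

$$c^Tx=-\theta\sum_{j=1}^k2^{1-j}\gamma(\phi^j).$$

Let $x\in\mathcal N_\Gamma(\mu)$. We claim that each $\phi^j$ is $2^{j-1}\mu$-balanced. Let $h$ be a circulation in copy $j$, and let $\Delta\in\ker A$ be the corresponding change of $x$. By (4),

$$\theta\,2^{1-j}\gamma(h)=-c^T\Delta=(\mu Q\bar x+w-z)^T\Delta. \tag{15}$$

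We split the right-hand side into three parts.

First, the terms $-z_i\Delta_i$ with $i\notin J$ add up to

$$\sum_e\varepsilon(z_{i^-}-z_{i^+})h_e\le\Gamma\mu|h|_{\phi^j}\le\theta\mu\,d\,|h|_{\phi^j}.$$

Second, for $i\notin J$ we have $0\le\mu q_i\bar x_i+w_i\le\mu(q_iu_i+2\Gamma/u_i)$. By the choice of $\varepsilon$, the remaining terms with $i\notin J$ add up to $\theta\mu\,\tilde g^Th$, where $\tilde g$ is independent of $h$ and $|\tilde g_e|\le1$.

Third, for $i\in J$ we have $u_i|w_i-z_i|\le\Gamma\mu/0.489$. By (14), the sum of these numbers is at most $0.009\,\mu R'$. Since $\bar x\in P$, we also have $|\bar x_i/u_i-1/2|\le0.011$. Hence there is $\zeta\in[0.48,0.52]$, independent of $h$, with

$$\sum_{i\in J}(\mu q_i\bar x_i+w_i-z_i)\Delta_i=\frac{\zeta\mu R'}{100kN}f_d(h)=\theta\mu\cdot4\zeta\,dH\,f_d(h).$$

Let $g$ be obtained from $\tilde g$ by adding $4\zeta H$ on each return arc. It satisfies the bounds of Definition 2, and (15) becomes (12) with $\delta=2^{j-1}\mu$. This proves the claim.

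By Lemma 2, all $f_d^j$ are at most $N/4$ on $\mathcal N_\Gamma(\mu_0)$ and at least $3N/4$ on $\mathcal N_\Gamma(\mu_f)$. Lemma 4 completes the proof. $\square$

Let $S(Q,u,L,\Gamma)$ be the largest value, over all problems (1) with an interior point, of the least number of segments of a polygonal curve in $\mathcal N_\Gamma$ from $x(1)$ to $x(\exp(-L))$. Starting at $\mu=1$ loses no generality, since $c$ can be rescaled.

**Corollary 1** *There is an absolute constant $C$ with the following property. Let $u>0$, let $Q\succeq0$ be diagonal, and let $L\ge1$ and $\Gamma\ge2$. If $R\ge Cn(L+\Gamma)$ and $n\ge CL\ln R$, then*

$$S(Q,u,L,\Gamma)=\Theta\big(\sqrt{RL/\Gamma}\big),$$

*with absolute implied constants.*

*Proof* For large $C$ the hypotheses give $n\ge L$, $E\le2R$ and $R\ge CL\Gamma$. In particular $L\le\sqrt{RL/\Gamma}$, so the upper bound follows from Theorem 1(b).

For the lower bound take $k=\lfloor L/\ln2\rfloor\in[L/2,2L]$. Let $d$ be the largest integer with $2\cdot10^6\,\Gamma k4^d\le R$. For large $C$ we have $4\le d\le\ln R$, and thus $4k(5d+1)\le48L\ln R\le n$. So (14) holds, and Theorem 2 gives $k2^{d-2}=\Omega(\sqrt{Rk/\Gamma})$ segments. $\square$

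Take $\Gamma=2$, or any larger constant. In the range of Corollary 1, the short-step scheme (7) is then optimal in the worst case, up to a constant factor, among all methods whose straight steps stay in $\mathcal N_\Gamma$. The optimal count exceeds $\sqrt n\,L$ by a factor of order $\sqrt{R/(nL)}$.

## 5 Results for primal block-angular problems

The instances of Theorem 2 use general equality constraints and a small scaling factor. Neither is needed when the flows are regularized uniformly.

### 5.1 Multicommodity flow problems

Problem $M(k,d)$ has $k$ commodities on the network of Table 2. Commodity $j$ has flows $x^j=\phi^j-\underline\phi$, the supplies induced by this shift, capacities $\hat u=\overline\phi-\underline\phi$, and cost $-2^{1-j}\gamma(\phi^j)$ up to a constant. The linking constraints are

$$\sum_{j=1}^kx^j+x^0=2k\hat u,\qquad0\le x^0\le3k\hat u.$$

They are never binding, and only serve to give the problem the form considered in [3]. We take $Q$ equal to $qI$ on the flows and to zero on $x^0$. Leaving $x^0$ unregularized is the setting of [3, Proposition 2].

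The *relative error* of $x\in P$ is $(c^Tx-c_{\min})/(c_{\max}-c_{\min})$, where $c_{\min}$ and $c_{\max}$ are the extreme values of the objective on $P$.

**Theorem 3** *Let $k\ge1$, $d\ge4$, $\Gamma\ge1$, $q\ge2\Gamma/d$ and $1\le p\le2^{d-3}$. Consider a trajectory of degree $p$ for $M(k,d)$ that starts in $\mathcal N_\Gamma(\mu_0)$ with $\mu_0\ge1/q$. Suppose that it ends either in $\mathcal N_\Gamma(\mu_f)$ with $\mu_f\le2^{-k}/q$, or at a point of relative error at most $2^{-k-3}$. Then it has at least $k2^{d-2}/p$ pieces. For $q=2\Gamma/d$, this number is at least $2\cdot10^{-5}\sqrt{Rk/\Gamma}\,/p$.*

*Proof* Let $x\in\mathcal N_\Gamma(\mu)$ and let $h$ be a circulation. Apply (4) to the direction that adds $h$ to $x^j$ and subtracts it from $x^0$. Each $x^0_e$ is at distance at least $\hat u_e$ from both of its bounds. Therefore

$$2^{1-j}\gamma(h)\le\mu q\,(\bar x^j)^Th+\Gamma\mu|h|_{\phi^j}+\Gamma\mu\sum_e\frac{|h_e|}{\hat u_e}\le\mu q\big((\bar x^j)^Th+d\,|h|_{\phi^j}\big).$$

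The entries of $g=\bar x^j$ lie in $[0,2^{i+1}]$ on level $i$. By (9), they lie in $[2H-1,\,2H+N+1]$ on the return path. Hence $\phi^j$ is $2^{j-1}q\mu$-balanced, and Lemmas 2 and 4 settle the first kind of endpoint.

By (9) and (11), $\gamma$ varies by at most $\omega_d(N+2)+192\,dN^2\le3600\,dN^2$ over the feasible circulations. Thus $c_{\max}-c_{\min}\le7200\,dN^2$. If some $f_d^j<3N/4$, replacing $\phi^j$ by $\phi^*$ lowers the cost by at least

$$2^{1-k}\big(\omega_dN/4-192\,dN^2\big)=1116\cdot2^{-k}dN^2.$$

The relative error then exceeds $2^{-k-3}$. So Lemma 4 also applies to the second kind of endpoint.

Finally, $R=qk\|\hat u\|_2^2\le qk(22N^2+16\,dH^2)\le17\,qk\,dH^2$. For $q=2\Gamma/d$ this is at most $1.36\cdot10^8\,\Gamma kN^2$, which gives the last claim. $\square$

For $\mu_0=1/q$ and $\mu_f=2^{-k}/q$ we have $L=k\ln2$. The order $\sqrt{RL/\Gamma}$ is thus attained with $O(L)$ commodities on a network with $O(\ln R)$ arcs.

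### 5.2 Minimum cost flow problems

With one commodity, Theorem 3 and Proposition 1 give a lower bound for the primal-dual method itself.

**Corollary 2** *Fix $q>0$ and $\sigma\in(0,1)$. For every $d\ge4$ there is a minimum cost flow problem with $5d+1$ arcs and integer data of $O(d)$ bits, in the form of Subsection 5.1, with the following property. Let $Q$ be $qI$ on the flows and zero on the linking slacks. Run (5) from a solution of (3) with $\mu_0\ge1/q$, using $\mu_{t+1}=\sigma G_t/(2n)$ and any step lengths for which $G_{t+1}\le G_t$. Then at least $2^{d-2}$ iterations are needed to reach relative error $1/16$.*

*Proof* First let $q\ge42/\sigma$, and take $M(1,d)$. Here $n=10d+2$, so $\Gamma=2n/\sigma$ satisfies $2\Gamma/d\le42/\sigma\le q$. Since $G_0=2n\mu_0$ and the gaps do not increase, the hypotheses of Proposition 1 hold. The steps therefore form a trajectory of degree one, and Theorem 3 applies.

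For smaller $q$, multiply all right-hand sides and capacities by an integer $\kappa\ge\sqrt{42/(\sigma q)}$. In the variables $x/\kappa$, the method becomes the same method for $M(1,d)$, with regularization $q\kappa^2$ and barrier parameters $\mu_t/\kappa$. Since $\mu_0/\kappa\ge1/(q\kappa^2)$, the first case applies. $\square$

Without regularization these problems are easy. Let $Q=0$ and $V=c_{\max}-c_{\min}$. At the analytic centre $\|c\|_x^*\le V/2$, because the unit ball of the local norm lies in $P$. Scheme (7) can thus start there with $\mu_0=9V/2$. Its last iterate lies in $\mathcal N_{3/2}(\mu_f)$ and has duality gap at most $3n\mu_f$, so $\mu_f=V/(48n)$ suffices. By Theorem 1(a), relative error $1/16$ is reached in $O(\sqrt d\,\ln d)$ iterations.

## 6 Conclusions

The contribution of the regularization to the iteration bound of [3] can be lowered from $\sqrt R\,L$ to $\sqrt{RL}$. In the range of Corollary 1 it cannot be lowered further, for any diagonal $Q$ fixed in advance. A neighbourhood of width $\Gamma$ saves a factor of order $\sqrt\Gamma$, and arcs of degree $p$ save at most a factor of order $p$. Under the assumptions of Corollary 2, a fixed uniform regularization of the flows makes the primal-dual method exponential in the number of arcs, on data of polynomial encoding length.

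These are worst-case results with large constants, which we have not optimized, and they are compatible with the good performance reported in [3]. They do not exclude a better bound for a matrix $Q$ adapted to $A$, $b$ and $c$. Corollary 2 does not cover infeasible starting points, inexact directions, unequal primal and dual step lengths, or corrector steps taken without a neighbourhood. We leave these cases open.
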